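# How Long Does It Take to Beat Greedy Feature Selection? — A Linear Exponent under Randomized ETH —

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $m$ Boolean examples are labeled by a function of $d$ variables, the greedy set cover algorithm finds at most $2d\ln m$ variables that explain them. Exhaustive search finds $d$ such variables, but has $d$ in the exponent of its running time. We prove that, under the randomized Exponential Time Hypothesis (ETH), any improvement of the greedy constant already requires an exponent linear in $d$. For every $\epsilon>0$ there is $c>0$ such that, for every sufficiently large constant $d$, no algorithm finds $(2-\epsilon)d\ln m$ explaining variables in time $O(m^{cd})$, even if there are at most $m$ variables. The same holds for Set Cover with $m$ elements, constant optimum $d$, and covers of size $(1-\epsilon)d\ln m$. This proves, under randomized ETH, the constant-optimum case of a conjecture of Koch, Strassle, and Tan. No gap version of ETH is assumed.

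**Keywords:** greedy algorithms, relevant features, set cover, parameterized inapproximability

## 1 Introduction

A covering problem with a small optimum can be attacked in two obvious ways. A greedy algorithm is fast and loses a logarithmic factor. Exhaustive search loses nothing, but the optimum appears in the exponent of its running time. We ask how much time is needed to do even slightly better than the greedy algorithm.

Feature selection is a basic instance. We are given $m$ labeled examples with $n$ Boolean variables, and the labels depend on only $d$ of the variables. A set of variables *explains* the sample if any two examples with different labels differ in one of these variables. This is a Set Cover instance on the pairs of examples. The greedy algorithm [22], which we call Greedy, was applied to it by Almuallim and Dietterich [3] and by Akutsu and Bao [1]. There are at most $m^2/4$ pairs, and each step covers at least a $1/d$ fraction of the remaining ones. Hence Greedy selects at most $2d\ln m$ variables.

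Arpe and Reischuk [5] showed that, on uniformly distributed examples, Greedy finds exactly the relevant variables of every Fourier-accessible function. They pointed out that the logarithmic guarantee alone does not imply such a recovery, and they asked about other distributions and about variants of the algorithm. We consider arbitrary samples and arbitrary algorithms, with $d$ constant.

The classical hardness of approximating Set Cover within $(1-\epsilon)\ln m$ [14, 10] does not apply here, since instances with constant optimum $k$ are solvable in polynomial time. What matters is the exponent. For instances of size $N$, the following is known.

- Chalermsook et al. [8] excluded, under Gap-ETH, every ratio depending only on $k$ in time $f(k)N^{o(k)}$.
- Following Karthik, Laekhanukit, and Manurangsi [23], Lin [25] excluded the ratio $(\log N/\log\log N)^{1/k}$ in the same time under ETH.
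- Guruswami and Ren [20] reached the ratio $\log N/\log\log N$. They proved W[1]-hardness and excluded time $f(k)N^{o(k/\log k)}$ under ETH. Lin and Zheng [26] also obtained a near-logarithmic ratio.

Guruswami, Lin, Ren, and Zheng [19] asked whether the greedy ratio can be matched, and whether Lin's ratio can be exceeded for time $N^{o(k)}$, even under Gap-ETH. Koch, Strassle, and Tan [24, Conjecture 1] conjectured that, for some constants $\alpha,\beta<1$, the ratio $(1-\beta)\ln N$ cannot be achieved in time $N^{o(k)}$ for $k\le N^\alpha$.

Our main result, Theorem 5.1, gives the optimal leading constant of the ratio and the optimal order of the exponent simultaneously. Under randomized ETH, for every sufficiently large constant optimum $d$, time $N^{\Omega_\epsilon(d)}$ is needed to achieve the ratio $(1-\epsilon)\ln m$ for Set Cover, or the ratio $(2-\epsilon)\ln m$ for feature selection. Thus the conjectured bound holds for every $\beta>0$ when the optimum is a large constant. We do not treat optima that grow with $N$.

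Two consequences follow under the same hypothesis, again for large constant parameters. Beating the ratio $1-1/e$ for maximum $k$-coverage takes time $N^{\Omega(k)}$, which Manurangsi [27] had proved under Gap-ETH. Learning size-$s$ decision trees to error $1/n$ by decision trees of any size takes time $n^{\Omega(\log s)}$, matching the algorithm of Ehrenfeucht and Haussler [12].

The proof has three steps. The first creates a constant gap while losing only a constant factor in the exponent. It shows that, under ETH, binary constraint satisfaction with $k$ variables and a constant gap requires time $N^{\Omega(k)}$. This was asked by Guruswami, Lin, Ren, Sun, and Wu [18], who obtained the exponent $k^{1-o(1)}$. Bafna, Karthik, and Minzer [6] obtained $k/\operatorname{polylog}k$. Their instances have $O(k)$ constraints, whereas ours have $\Theta(k^2)$. For the different problem of decoding linear codes, a linear exponent under ETH is due to Gupta, Lin, and Zheng [17]. We borrow vector-valued encodings and the interpolation of constraints from [18], and the use of algebraic curves for constant rate from [7]. Our row-column test is related to tests for tensor and interleaved codes [11, 4]. We analyze it by means of lossy rank condensers [15].

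A constant gap controls only constantly many candidate values per variable, while a cover of size $k\ln m$ may offer logarithmically many. The second step removes this obstacle. We distribute the constraints among overlapping parties, as in [9, 27], and show that highly consistent lists of values are so rare that a short random hash destroys all of them. This is in the spirit of Erdős's construction of graphs with large girth [13]. The third step handles the coincidences that remain in a list, at a cost small enough to preserve the leading constant of Feige's partition systems [14].

Section 2 fixes the notation. Section 3 creates the gap, and Section 4 carries out the other two steps. The lower bounds are derived in Section 5. Section 6 discusses their limits.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. A *formula* is a CNF with $\nu$ variables in which every clause has one to three literals and every variable occurs one to three times. By the sparsification lemma [21] and the usual splitting of variables, ETH implies that for some $\zeta>0$, satisfiability of formulas cannot be decided in time $O(2^{\zeta\nu})$. *Randomized ETH* gives the same conclusion for randomized algorithms with error at most $1/3$.

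In our reductions, $\nu$ is sufficiently large compared with all constants, including $k$ and $d$. The symbol $O(\cdot)$ in an exponent hides only absolute constants.

**Fact 2.1 (Chernoff bound).** Suppose that each of $T$ trials succeeds with probability at least $p$, conditional on any outcome of the earlier trials. Then fewer than $pT/2$ of them succeed with probability at most $e^{-pT/8}$.

Let $\mathbb F$ be the field with $29^2$ elements.

**Fact 2.2.** Let $j\ge1$ and $K=24\cdot29^j$. There are a set $I$ of size $29^j$, disjoint from $[K]$, and linear spaces $\mathcal L\subseteq\mathcal M$ of functions $I\cup[K]\to\mathbb F$ such that

1. every function $I\to\mathbb F$ extends to a member of $\mathcal L$,
2. every product of at most four members of $\mathcal L$ lies in $\mathcal M$, and
3. a member of $\mathcal M$ with more than $K/2$ zeros vanishes identically.

Indeed, Garcia and Stichtenoth [16] construct a function field over $\mathbb F$ of genus at most $29^j$ with at least $28\cdot29^j$ rational places. Identify $I\cup[K]$ with some of these places, and let $P_\infty$ be another one. Take for $\mathcal L$ and $\mathcal M$ the evaluations of the Riemann–Roch spaces of $3\cdot29^jP_\infty$ and $12\cdot29^jP_\infty$. Item 1 follows from the Riemann–Roch theorem, and the other items follow by counting poles.

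For a linear code $A\subseteq\mathbb F^K$, let $A^{(\ell)}$ be the set of sequences of $K$ vectors from $\mathbb F^\ell$ all of whose $\ell$ coordinate sequences lie in $A$.

**Definition 2.1 (system).** A *$(k,r)$-system* consists of disjoint finite sets $\Lambda_1,\dots,\Lambda_k$ and, for each $B\in[k]^r$, a map $\pi_B$ defined on $\Lambda_{B_1}\cup\dots\cup\Lambda_{B_r}$. The map $\pi_B$ depends only on the set of entries of $B$. The members of $\Lambda_i$ are the *labels* of *party* $i$. Two labels *agree on $B$* if they have the same $\pi_B$-value. A *solution* is a choice of $a_i\in\Lambda_i$, $i\in[k]$, such that $a_{B_1},\dots,a_{B_r}$ agree on $B$ for every $B$.

For a set $L$ of labels, put $L_i=L\cap\Lambda_i$. We often write $w\in[k]^{r-1}$ as $(h,j)$, where $j$ is the last entry.

**Definition 2.2 (sparse).** A system is *$(t,\eta,D)$-sparse* if every nonempty set $L$ of at most $t$ labels satisfies both of the following conditions.

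- **(S1)** There are $i$ and $a\in L_i$ such that, for less than an $\eta/D$ fraction of all $(h,j)$, some label in $L_j$ agrees with $a$ on $(i,h,j)$.
- **(S2)** There are $i$ and $a\in L_i$ such that, for less than an $\eta$ fraction of all $w$, at least $D$ labels in $L_i$ agree with $a$ on $(i,w)$.

In both conditions, $a$ counts as agreeing with itself.

## 3 The Reduction to a Matrix Problem with Constant Gap

We first express satisfiability by $O(\kappa)$ vectors of length $O(\nu/\kappa)$. The only constraint between different vectors is a linear code applied coordinatewise.

**Lemma 3.1.** *Let $\kappa$ be a power of two. There is a linear code $A\subseteq\mathbb F^{2\kappa}$ with the following property. From a formula, one can compute in polynomial time a number $\ell$ with $\nu/\kappa\le\ell\le13\nu/\kappa$ and polynomial maps $\Phi_1,\dots,\Phi_{2\kappa}:\mathbb F^\ell\to\mathbb F^\ell$ of degree at most three, such that the formula is satisfiable if and only if some $(v_1,\dots,v_{2\kappa})\in A^{(\ell)}$ satisfies $\Phi_i(v_i)=0$ for all $i$.*

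*Proof.* Let $G=\mathbb Z_2^{\log_2\kappa}$, and let $\omega\in[\nu,3\nu]$ be the number of occurrences of variables. Assign an element of $G$ to every variable and every clause. An occurrence whose variable receives $i$ and whose clause receives $i'$ is placed in the cell $(i,i+i')$.

Under a four-wise independent uniform assignment, the load of a cell has mean $\omega/\kappa^2$ and variance $O(\nu)$. By Chebyshev's inequality, some assignment in a sample space of polynomial size gives every cell load at most $h=\lceil2\omega/\kappa^2\rceil$. Fix such an assignment.

Introduce unknowns $X(i,j),Y(i,j)\in\mathbb F^h$ for $i,j\in G$. Give each occurrence in cell $(i,j)$ its own coordinate of $X(i,j)$. We want to enforce
$$Y(i,j)=X(i+j,j)\qquad\text{for all }i,j.\tag{1}$$
The row $X(i,\cdot)$ contains all occurrences of the variables assigned to $i$. Under (1), the row $Y(i,\cdot)$ contains all occurrences in the clauses assigned to $i$.

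On the vector $(X(i,\cdot),Y(i,\cdot))$ of length $\ell=2\kappa h$, impose at most $\ell$ equations. Consecutive occurrences of each variable must be equal. For each clause, a product with one factor per literal must vanish: the factor is $y-1$ for a positive literal with coordinate $y$, and $y$ for a negative one. Together with (1), these equations are solvable exactly if the formula is satisfiable. To obtain an assignment, declare a variable true if its value is $1$.

Let $H=((-1)^{\langle z,i\rangle})_{z,i\in G}$, which is invertible over $\mathbb F$. Apply it to the first index to obtain $\hat X=HX$ and $\hat Y=HY$. Then (1) is equivalent to
$$\hat Y(z,j)=(-1)^{\langle z,j\rangle}\hat X(z,j)\qquad\text{for all }z,j.$$
For fixed $z$, these are at most $\ell$ linear equations on the vector $(\hat X(z,\cdot),\hat Y(z,\cdot))$. Take these as the other $\kappa$ vectors, and let $A=\{(x,Hx):x\in\mathbb F^\kappa\}$. □

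The next lemma cuts a vector into $K$ pieces of constant total overhead, so that an average piece retains most of the dimension of any small subspace.

**Lemma 3.2.** *Let $\ell$ be a multiple of $K^2$ and $b=12\ell/K$. There are linear maps $E_1,\dots,E_K:\mathbb F^\ell\to\mathbb F^b$, computable in polynomial time for fixed $K$, such that every subspace $W$ of dimension at most $K$ satisfies*
$$\frac1K\sum_g\dim E_gW\ge\frac34\dim W.$$

*Proof.* First let $\ell=K^2$, and choose the maps at random. A violation in dimension $e\ge1$ consists of $W$ and subspaces $W_g\subseteq W\cap\ker E_g$ of total dimension greater than $Ke/4$. There are at most $|\mathbb F|^{K^2e+Ke^2}\le|\mathbb F|^{2K^2e}$ choices of these spaces. Each is a violation with probability at most $|\mathbb F|^{-bKe/4}=|\mathbb F|^{-3K^2e}$. The sum over $e$ is less than one, so suitable maps exist and can be found in constant time.

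For larger $\ell$, apply these maps to each block of $K^2$ coordinates. Let $W^s$ consist of the $s$-th blocks of those vectors in $W$ whose earlier blocks vanish. Then $\dim W=\sum_s\dim W^s$. By block triangularity, $\dim E_gW\ge\sum_s\dim E_gW^s$. Averaging over $g$ proves the claim. □

**Lemma 3.3.** *Let $A\subseteq\mathbb F^K$ be a linear code of distance at least $K/2$, let $u_1,\dots,u_K\in\mathbb F^\ell$, and let $T\subseteq[K]^2$ have size at most $K^2/128$. Put $T_g=\{p:(p,g)\in T\}$. Suppose that for each $g$, the sequence $(E_gu_p)_p$ coincides outside $T_g$ with a member of $A^{(b)}$. Let $S$ be the set of those $p$ that lie in at most $K/8$ of the sets $T_g$. Then $|S|\ge15K/16$, and $(u_p)_p$ coincides on $S$ with a member of $A^{(\ell)}$.*

*Proof.* The bound on $|S|$ is Markov's inequality. The restriction $A_S$ of $A$ to $S$ therefore has distance greater than $K/8$.

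Map each linear form $\lambda$ on $\mathbb F^\ell$ to the class of $(\lambda(u_p))_{p\in S}$ in $\mathbb F^S/A_S$. Let $V$ be the image and $e=\dim V\le K$. We must show that $e=0$.

Let $V_g\subseteq V$ be the image of the forms that factor through $E_g$. The kernel of our map is the annihilator of an $e$-dimensional subspace $W\subseteq\mathbb F^\ell$, so $\dim V_g=\dim E_gW$. By Lemma 3.2, the average of $\dim V_g$ is at least $3e/4$. By hypothesis, every class in $V_g$ has a representative supported in $T_g$.

Call $g$ *light* if $|T_g|\le K/16$. At least $7/8$ of all $g$ are light. For light $g$, the representatives just mentioned are unique and form a space $\tilde V_g$. Choose a set $J_g\subseteq S$ of at most $e$ coordinates such that restriction to $J_g$ is injective on $\tilde V_g$.

Let $g,g'$ be light. The two representatives of a class in $V_g\cap V_{g'}$ differ by a codeword of weight at most $K/8$, so they are equal. In particular, they vanish on $J_g\setminus T_{g'}$. Hence
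$$\dim V_g+\dim V_{g'}-e\le\dim(V_g\cap V_{g'})\le|J_g\cap T_{g'}|.$$
By the definition of $S$, the right side has average at most $e/8$ over all $g'\in[K]$. At most a quarter of the pairs $(g,g')$ are not both light, and for these the left side is at most $e$. Averaging over all pairs gives $e/2\le e/8+e/4$. Thus $e=0$. □

**Theorem 3.1.** *There is a constant $c_0$ such that the following holds for arbitrarily large $K$. From a formula, one can compute in deterministic time $2^{O(\nu/K)}$ an alphabet $\Sigma$ with $2^\nu\le|\Sigma|^{K^2}\le2^{c_0\nu}$ and, for each row and each column of a $K\times K$ matrix over $\Sigma$, a nonempty set of allowed contents, such that:*

*(a) If the formula is satisfiable, then some matrix has all its rows and columns allowed.*

*(b) Otherwise, every matrix with allowed rows differs from every matrix with allowed columns in more than $K^2/128$ cells.*

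*Proof.* Apply Lemma 3.1 with an arbitrary power of two $\kappa$. Apply Fact 2.2 with the least $j$ such that $29^j\ge2\kappa$, so that $\kappa\le K\le1392\kappa$. Index the $2\kappa$ vectors by a subset $I'\subseteq I$. Pad $\ell$ to a multiple of $K^2$, and take $b$ and $E_g$ from Lemma 3.2. Let $\Sigma=\mathbb F^b\times\mathbb F^b$. Then $|\Sigma|^{K^2}=|\mathbb F|^{24K\ell}$ satisfies the stated bounds.

Interpolating coefficient by coefficient, we obtain a polynomial map $\Phi$ of degree at most three, with coefficients in $\mathcal L$, that evaluates to $\Phi_i$ at each $i\in I'$. Denote its evaluation at $p\in[K]$ by $\Phi_p$. Define
$$A_1=\{\varphi|_{[K]}:\varphi\in\mathcal L,\ \varphi|_{I'}\in A\},\qquad A_2=\{\psi|_{[K]}:\psi\in\mathcal M,\ \psi|_{I'}=0\}.$$
Both codes have distance at least $K/2$. The allowed contents of row $p$ are
$$\big(E_gu,\;E_g\Phi_p(u)\big)_{g\in[K]},\qquad u\in\mathbb F^\ell.$$
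A column is allowed if its first components form a member of $A_1^{(b)}$ and its second components form a member of $A_2^{(b)}$. All these sets can be listed in the stated time.

(a) Extend the vectors $v_i$ of Lemma 3.1 to $\varphi\in\mathcal L^\ell$. Then $\Phi(\varphi)\in\mathcal M^\ell$ vanishes on $I'$. Using $u=\varphi(p)$ in row $p$ makes all columns allowed, because the $E_g$ are linear.

(b) Suppose that two such matrices differ on a set $T$ of at most $K^2/128$ cells. Let row $p$ of the first one come from $u_p$. Apply Lemma 3.3 to $(u_p)_p$ with $A_1$, and to $(\Phi_p(u_p))_p$ with $A_2$. The set $S$ is the same both times. We obtain $\varphi\in\mathcal L^\ell$ and $\psi\in\mathcal M^\ell$ with
$$\varphi|_{I'}\in A^{(\ell)},\qquad\psi|_{I'}=0,\qquad\psi=\Phi(\varphi)\text{ on }S.$$
Since $|S|>K/2$, the last equality holds everywhere. Thus $\Phi_i(\varphi(i))=0$ for all $i\in I'$, and the formula is satisfiable. □

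**Corollary 3.1.** *Under ETH, there is $c>0$ such that for infinitely many $k$, no $O(N^{ck})$-time algorithm distinguishes satisfiable binary constraint satisfaction instances with $k$ variables and alphabet size $N$ from those in which every assignment violates more than $1/128$ of the constraints.*

*Proof.* Use the $k=2K$ rows and columns as variables, with one constraint per cell. Then $N\le2^{c_0\nu/K}$, and $c=\zeta/(4c_0)$ suffices. □

## 4 Two Lemmas on Sparse Systems

The first lemma turns the constant gap into a statement about lists of unbounded size. It is essential that $D$ and $c_1$ do not depend on $k$.

**Lemma 4.1.** *For all $r\ge2$, $\eta\in(0,1)$, and $\xi>0$, there are $D$ and $c_1$ such that the following holds for every sufficiently large $k$. A randomized algorithm maps a formula, in time $2^{\xi\nu+O(c_1\nu/k)}$, to at most $2^{\xi\nu}$ many $(k,r)$-systems, each with at most $2^{c_1\nu/k}$ labels. If the formula is satisfiable, then one of the systems has a solution. Otherwise, with probability $1-o(1)$, all of them are $(\nu^2,\eta,D)$-sparse.*

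*Proof.* Let $\gamma=\lceil45c_0/\xi\rceil$. For a multiple $R$ of $2r$, put
$$D=\Big\lceil\frac{16r\gamma\ln R}{\eta}\Big\rceil,\quad\beta=\frac{\eta^2}{4D^2},\quad C=\Big\lceil\frac{8\gamma}{\beta}\Big\rceil,\quad\delta=\frac{2\beta}{C},\quad\mu=\frac{\delta^2}{4096}.$$
As $R$ grows, these numbers and their reciprocals are bounded by polynomials in $\ln R$. We can therefore fix $R\ge\max\{16,\gamma,3r\ln R,4rC/\beta\}$ such that each of
$$2(1-\delta/2)^{R/2}+(1-\mu)^{R/(2r)},\qquad2Re^{-\beta R/(32r)},\qquad e^{-\eta R/(16r)}\tag{2}$$
is at most $R^{-3}$. Let $k\ge R$, and apply Theorem 3.1 with some $K\ge k^R$. Write $M=K^2$ and $Z=|\Sigma|^M$.

*The initial system.* Assign to each row $z$ a tuple $P(z)\in[k]^R$, using all tuples as evenly as possible. Do the same for the columns. A cell $x$ in row $z$ and column $z'$ receives the concatenation $Q(x)=P(z)P(z')$. No tuple is used by more than $2K/k^R$ rows or more than $2K/k^R$ columns. Hence, for every $\mathcal E\subseteq[k]^{2R}$,
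$$|\{x:Q(x)\in\mathcal E\}|\le4M\Pr_{Q\in[k]^{2R}}[Q\in\mathcal E].\tag{3}$$

Write $B\sqsubseteq Q$ if all entries of $B$ occur in $Q$, and let $V_B=\{x:B\sqsubseteq Q(x)\}$. A label of party $i$ is a map $a:V_i\to\Sigma$, tagged with $i$, under which every row or column $z$ with $i\sqsubseteq P(z)$ is allowed. Let $\pi_B$ be restriction to $V_B$.

By (3), $|V_i|\le8RM/k$. So there are at most $kZ^{8R/k}\le2^{c_1\nu/k}$ labels, where $c_1=9Rc_0$. If the formula is satisfiable, the restrictions of the matrix in Theorem 3.1(a) form a solution.

We shall repeatedly use the following consequence of (3). Consider a property of sets of parties that is preserved under taking supersets, and that holds for $2R-1$ independent uniform parties with probability at least $1-R^{-3}$. A union bound over the position of $i$ shows that
$$\text{the entries of }Q(x)\text{ have the property for all but }\frac{8M}{R^2k}\le\frac{8M}{\gamma k}\text{ cells }x\in V_i.\tag{4}$$

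*Splitting the system.* Call two labels of party $i$ *close* if they agree on $(i,w)$ for at least a $3r\ln R/R$ fraction of all $w$. Among $R/r$ independent tuples $w$, such a tuple occurs with probability at least $1-R^{-3}$. By (4), close labels differ in at most $8M/(\gamma k)$ cells. Each label is therefore close to at most $2^MZ^{8/(\gamma k)}$ labels, itself included. Color the labels greedily with at most this many colors, so that distinct close labels receive different colors.

Also give every label an independent uniform hash value from a set of size $\lceil Z^{36/(\gamma k)}\rceil$. For every choice of one color and one hash value per party, output the subsystem of the labels that match this choice. There are at most $2^{(M+1)k}Z^{44/\gamma}\le2^{\xi\nu}$ subsystems, and the running time is as stated. Every solution survives in one of them.

From now on, the formula is unsatisfiable. The three claims below concern the initial system.

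**Claim 1.** *Let $(a_i)_i$ and $(b_j)_j$ each assign at most one label to every party. For less than a $\delta$ fraction of all $(i,h,j)$, the labels $a_i$ and $b_j$ exist and agree on $(i,h,j)$.*

Suppose otherwise. We use dependent random choice. For $w=(h,j)$, let $U_w$ be the set of those $i$ for which agreement holds. Call a pair $(i,i')$ *rare* if $\Pr_w[i,i'\in U_w]<\mu$, and let $\rho_wk^2$ be the number of rare pairs in $U_w^2$. Then $\mathbb E(|U_w|/k)^2\ge\delta^2$ and $\mathbb E\rho_w\le\mu$. So some $w_0$ satisfies
$$\frac{|U_{w_0}|^2}{k^2}-\frac{\delta^2}{2\mu}\rho_{w_0}\ge\frac{\delta^2}2.$$
Thus $|U_{w_0}|\ge\delta k/2$, and at most a $2\mu/\delta^2=2^{-11}$ fraction of the pairs in $U_{w_0}^2$ are rare.

For a row or column $z$, let $i(z)$ be the first entry in the first half of $P(z)$ that belongs to $U_{w_0}$. Fill $z$ according to $a_{i(z)}$, or with any allowed content if $i(z)$ does not exist. This gives one matrix with allowed rows and one with allowed columns.

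The two matrices coincide at $x=(z,z')$ whenever some $w=(h,j)\sqsubseteq Q(x)$ has $i(z),i(z')\in U_w$, since both entries then equal $b_j(x)$. For uniform $Q$, the parties $i(z),i(z')$ are independent and uniform in $U_{w_0}$, given that they exist. The second half of $P(z)$ supplies $R/(2r)$ further independent tuples $w$. By the first bound in (2), the condition fails with probability at most $R^{-3}+2^{-11}\le2^{-10}$. By (3), the matrices differ in at most $M/256$ cells. This contradicts Theorem 3.1(b) and proves Claim 1.

We now describe the obstacles to sparsity. A *core* is a nonempty set $L$ of at most $\nu^2$ labels of one of two kinds.

- A core of the *first kind* violates (S1). For $a\in L_i$ and $w=(h,j)$, let $N(a,w)$ consist of one label of $L_j$ that agrees with $a$ on $(i,w)$, if there is one.
- A core of the *second kind* violates (S2), lies in a single party $i$, and has a single color. Let $N(a,w)$ consist of $D$ labels of $L$ that agree with $a$ on $(i,w)$, if there are that many.

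In all other cases, $N(a,w)$ is empty. For a cell $x$, form a graph on the labels of $L$ that are defined at $x$, joining $a\in L_i$ to the members of $N(a,w)$ whenever $(i,w)\sqsubseteq Q(x)$. Labels in the same connected component have the same value at $x$.

**Claim 2.** *Let $L$ be a core and $a\in L_i$. For all but $8M/(\gamma k)$ cells $x\in V_i$, the component of $a$ has at least $\gamma R$ vertices. Moreover, $|L|$ is at least twice the number of parties that $L$ meets.*

Consider the first kind. For $g=(h,j',h')\in[k]^{2r-3}$ and $j\in[k]$, pass from $a$ to the label $a'\in N(a,(h,j'))$, and from there to the label in $N(a',(h',j))$. Call the result $c(g,j)$. It exists with probability at least $(\eta/D)^2=4\beta$.

Let $W_j\subseteq L_j$, $j\in[k]$, be sets of size at most $C$. For fixed $h$, the labels $a'$ form an assignment as in Claim 1, and the sets $W_j$ are covered by $C$ such assignments. Hence $\Pr[c(g,j)\in W_j]\le C\delta=2\beta$. So $c(g,j)$ exists and lies outside $W_j$ with probability at least $2\beta$.

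Call $j$ *good* if, for every set $W$ of at most $C$ labels, $c(g,j)$ exists and lies outside $W$ for at least a $\beta$ fraction of all $g$. At least $\beta k$ parties are good. Otherwise, choosing a violating $W_j$ for every party that is not good would contradict the preceding bound. Each good party has more than $C$ labels in $L$, so $|L|\ge\beta kC\ge2k$.

Among $2R-1$ independent uniform parties, use $R/2$ as candidates for $j$. From the others, form $R/(2r)$ disjoint tuples $g$. As long as fewer than $\beta R/8$ distinct good parties have appeared, the next candidate is a new good party with probability at least $\beta/2$. For a fixed good $j$, as long as fewer than $C$ distinct labels $c(g,j)$ have appeared, the next $g$ gives a new one with probability at least $\beta$.

Apply Fact 2.1 to both processes, counting all trials after the goal is reached as successes. Except with probability
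$$e^{-\beta R/32}+Re^{-\beta R/(16r)}\le R^{-3},$$
we obtain at least $C\beta R/8\ge\gamma R$ distinct labels. If $(i,g,j)\sqsubseteq Q(x)$, then $c(g,j)$ lies in the component of $a$. Thus (4) proves the claim for the first kind.

For the second kind, $|L|\ge D\ge2$. Expose $R/r$ independent tuples $w$, and let $W$ be the union of the sets $N(a,w)$ seen so far. No other label of $L$ is close to $a$. So, while $|W|<\gamma R$,
$$\mathbb E_w|N(a,w)\cap W|\le1+3r\gamma\ln R\le\eta D/4.$$
Since $N(a,w)$ is nonempty with probability at least $\eta$, Markov's inequality shows that the next tuple adds at least $D/2$ labels with probability at least $\eta/2$. We have $\eta DR/(8r)\ge\gamma R$, so by Fact 2.1, $W$ reaches size $\gamma R$ except with probability $e^{-\eta R/(16r)}\le R^{-3}$. Again (4) applies, and Claim 2 follows.

**Claim 3.** *There are at most $Z^{17s/(\gamma k)}$ cores of size $s$.*

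Number the labels of a core from $1$ to $s$. Its *pattern* records its kind, the party of each number, and the sets $N(a,w)$ as sets of numbers. Since $Z\ge2^\nu$, the number of patterns is at most
$$\big(2k(\nu^2+1)^{Dk^r}\big)^s\le Z^{s/(\gamma k)}.$$
A pattern determines the graphs of all cells. A core with this pattern is then determined by one symbol of $\Sigma$ per component of each graph. Count components by summing the reciprocal of the component size over all vertices. By Claim 2, their total number is at most
$$s\Big(\frac{8RM}{k}\cdot\frac1{\gamma R}+\frac{8M}{\gamma k}\Big)=\frac{16sM}{\gamma k}.$$
So a pattern belongs to at most $Z^{16s/(\gamma k)}$ cores, which proves Claim 3.

A subsystem that is not sparse contains a core: a set violating (S1) is one, and a set violating (S2) becomes one when restricted to a party that it meets. A core can lie in a subsystem only if its labels have equal hash values within each party. By Claim 2, this requires at least $s/2$ independent coincidences, and so has probability at most $Z^{-18s/(\gamma k)}$. The probability that some subsystem is not sparse is therefore at most $\sum_{s\ge1}Z^{-s/(\gamma k)}=o(1)$. □

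Even in a sparse system, a list may contain some agreeing labels for every $B$. Say that a value is *shared by $L$ at $B$* if it belongs to $\pi_B(L_{B_u})$ for at least two positions $u$. The second lemma lets us set the shared values aside, in a set $\Psi$. A solution that uses one of them is caught by a set $U$ of labels, while $L$ has a sufficiently large chance of avoiding $U$.

**Lemma 4.2.** *For all $r\ge2$ and $\epsilon\in(0,1/4]$, there is $\eta\in(0,1)$ with the following property. Given a $(k,r)$-system with $k\ge r/\eta$ and an integer $t\ge1$, one can sample a uniform $B\in[k]^r$, a set $\Psi$ of $\pi_B$-values, and a set $U$ of labels, in time polynomial in $t$ and the size of the system, such that:*

*(a) Every solution whose $\pi_B$-value lies in $\Psi$ has a label in $U$.*

*(b) If the entries of $B$ are distinct, then $U$ contains no label of the parties $B_2,\dots,B_r$.*

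*(c) Suppose that the system is $(t,\eta,D)$-sparse for some integer $D\ge1$. Let $L$ be a set of at most $t$ labels, and let $\mathcal B\subseteq[k]^r$ have density at least $\epsilon$. With probability at least $\frac\epsilon2e^{-\epsilon t/k}$, we have $B\in\mathcal B$ and $U\cap L=\emptyset$, and $\Psi$ contains all values shared by $L$ at $B$.*

*Proof.* Let $\alpha=\epsilon^2/48$. Choose $\eta\le1/12$ so small that
$$3r^2\eta\ln(1/\alpha)+\sum_{s\ge1}(6\eta)^s\ln(4^s/\alpha)\le\epsilon^2/8.\tag{5}$$

*The distribution.* Draw $B$, and call $B_2,\dots,B_r$ the *players*. Put each $\pi_B$-value into $\Psi$ independently with probability $\alpha$.

Take a complete binary tree of depth $\Delta=\lceil\log_2(4t/\epsilon)\rceil$, whose nodes are binary strings $\tau$. Each node has a party $i(\tau)$, starting with $i(\emptyset)=B_1$. Every inner node draws an independent uniform $w_\tau=(h_\tau,j_\tau)$, and we set
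$$i(\tau0)=i(\tau),\qquad i(\tau1)=j_\tau,\qquad\pi_\tau=\pi_{(i(\tau),w_\tau)}.$$
If $j_\tau$ is a player, let $\Psi_\tau=\emptyset$. Otherwise, put each $\pi_\tau$-value into $\Psi_\tau$ independently with probability $\alpha_\tau=\alpha4^{-|\tau|}$. Define
$$\begin{aligned}Y_\emptyset&=\{a\in\Lambda_{B_1}:\pi_B(a)\in\Psi\},\\Y_{\tau0}&=\{a\in Y_\tau:\pi_\tau(a)\notin\Psi_\tau\},\\Y_{\tau1}&=\{b\in\Lambda_{j_\tau}:\pi_\tau(b)\in\Psi_\tau\}.\end{aligned}$$
Let $U$ be the union of the sets $Y_\tau$ over all leaves. A solution that meets $Y_\tau$ also meets $Y_{\tau0}$ or $Y_{\tau1}$, which gives (a). A nonempty $Y_\tau$ belongs to party $B_1$ or to a party that is not a player, which gives (b).

*Two orders.* For (c), repeatedly remove from $L$ a label provided by (S1), and let $<_1$ be the order of removal. Define $<_2$ in the same way from (S2). For $a\in L_i$, call $w=(h,j)$

- *blocked* if some $b\in L_j$ with $b\ge_1a$ agrees with $a$ on $(i,w)$,
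- *crowded* if at least $D$ labels $a'\in L_i$ with $a'\ge_2a$ agree with $a$ on $(i,w)$, and
- *free* if it is neither blocked nor crowded.

For each $a$, less than an $\eta/D$ fraction of the tuples are blocked, and less than an $\eta$ fraction are crowded. Among the labels of $L_i$ with a given $\pi_{(i,w)}$-value, there are at most $D$ for which $w$ is not crowded.

*Following $L$ through the tree.* Let $W$ be the set of values shared by $L$ at $B$, and let $X_\emptyset=\{a\in L_{B_1}:\pi_B(a)\in W\}$. A label $a\in X_\tau$ is *released* at $\tau$ if $w_\tau$ is free for $a$ and $j_\tau$ is not a player. Let $W_\tau$ be the set of $\pi_\tau$-values of the released labels. Put
$$X_{\tau0}=\{a\in X_\tau:a\text{ is not released}\},\qquad X_{\tau1}=\{b\in L_{j_\tau}:\pi_\tau(b)\in W_\tau\}.$$
The set $X_\tau$ depends only on $B$ and on the tuples drawn at proper ancestors of $\tau$.

Every shared value has two positions $u\ne u'$ and labels $a\in L_{B_u}$, $b\in L_{B_{u'}}$ with that value and with $b\ge_1a$. Summing over $u,u'$, and $a$ gives the first of the bounds
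$$\mathbb E|W|\le\frac{r^2\eta}{D}\cdot\frac tk,\qquad\mathbb E|X_\emptyset|\le\frac{\eta t}k+D\,\mathbb E|W|\le2r^2\eta\,\frac tk.\tag{6}$$
The second follows by counting separately the labels for which $(B_2,\dots,B_r)$ is crowded.

We claim that for all $b\in L$ and all $\tau$,
$$\Pr[b\in X_\tau]\le(3\eta)^{|\tau|}/k.\tag{7}$$
This holds at the root because $B_1$ is uniform. A label of $X_\tau$ fails to be released with probability at most $2\eta+r/k\le3\eta$, which gives the step to $\tau0$.

For the step to $\tau1$, let $b\in L_j$. The event $b\in X_{\tau1}$ requires $i$, $h$, and $a\in L_i$ such that $a\in X_\tau$, the tuple $w_\tau=(h,j)$ is free for $a$, and $a$ agrees with $b$ on $(i,h,j)$. Freeness forces $b<_1a$, so $(h,i)$ is blocked for $b$. There are fewer than $(\eta/D)k^{r-1}$ such tuples $(h,i)$, and each admits at most $D$ labels $a$. Each of these possibilities has probability $k^{-(r-1)}\Pr[a\in X_\tau]$. Thus $\Pr[b\in X_{\tau1}]\le\eta\max_a\Pr[a\in X_\tau]$, proving (7).

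*The probability of avoiding $U$.* Condition on $B$ and all $w_\tau$. Consider the event that
$$\Psi\cap\pi_B(L_{B_1})\subseteq W\subseteq\Psi\quad\text{and}\quad\Psi_\tau\cap\pi_\tau(L_{j_\tau})\subseteq W_\tau\subseteq\Psi_\tau\ \text{ for all inner }\tau.\tag{8}$$
By induction, (8) implies $Y_\tau\cap L\subseteq X_\tau$ for all $\tau$. Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, the event (8) has conditional probability at least $e^{-\Gamma}$, where
$$\Gamma=|W|\ln\frac1\alpha+2\alpha|L_{B_1}|+\sum_{\tau\text{ inner}}\Big(|X_\tau|\ln\frac1{\alpha_\tau}+2\alpha_\tau|L_{j_\tau}|\Big).$$
The terms without logarithms have total expectation at most $6\alpha t/k$. For the others, use (6) at the root, (7) below the root, and then (5). This gives $\mathbb E\Gamma\le\epsilon^2t/(4k)$, so $\Gamma>\epsilon t/k$ has probability at most $\epsilon/4$.

By (7), some leaf has $X_\tau\ne\emptyset$ with probability at most $(6\eta)^\Delta t\le\epsilon/4$. So with probability at least $\epsilon/2$, we have $B\in\mathcal B$, $\Gamma\le\epsilon t/k$, and $X_\tau=\emptyset$ at all leaves. Together with (8), this yields the event in (c). □

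## 5 The Lower Bounds

### 5.1 Beating Greedy Requires a Linear Exponent

**Theorem 5.1.** *Assume randomized ETH. For every $\epsilon\in(0,1)$, there are $c>0$ and $d_0$ such that for every integer $d\ge d_0$, neither of the following promise problems has a bounded-error randomized algorithm with running time $O(m^{cd})$.*

*(a) Given at most $m$ subsets of an $m$-element set, decide whether there is a cover of size at most $d$, or none of size at most $(1-\epsilon)d\ln m$.*

*(b) Given $m$ labeled examples with at most $m$ Boolean variables, decide whether the sample is explained by at most $d$ variables, or by no set of at most $(2-\epsilon)d\ln m$ variables.*

Covers and explaining sets can be verified, so the bound also applies to algorithms that find them.

*Proof.* Put $\theta=1$ for (a) and $\theta=2$ for (b). Let $\epsilon'=\epsilon/50$ and $r=2+\lceil1/\epsilon'\rceil$. Take $\eta$ from Lemma 4.2 for $r$ and $\epsilon'$. Then take $D$ and $c_1$ from Lemma 4.1 for $r$, $\eta$, and $\xi=\zeta/4$. None of these constants depends on $d$.

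Let $k$ be the largest integer with $k+\lceil r\log_2k\rceil\le d$. For large $d$, both lemmas apply, and we have $k\ge(1-\epsilon')d$ and $r^2/k\le\epsilon'$. Put $t=\lceil4c_1\nu\rceil\le\nu^2$. We turn each system produced by Lemma 4.1 into a sample.

*The sample.* There are $m_1=\lceil e^{2\epsilon't/k}\rceil$ independent groups of examples. A group is generated as follows.

1. Draw $(B,\Psi,U)$ from Lemma 4.2, conditioned on the entries of $B$ being distinct. The players are again $B_2,\dots,B_r$.
2. Give each $\pi_B$-value outside $\Psi$ an independent uniform *type* in $[\theta]$. A label of a player inherits the type of its value, if there is one.
3. Draw $m_2=\lceil e^{(1+7\epsilon')t/(\theta k)}\rceil$ independent uniform maps $\varphi$ from the $\pi_B$-values to the players. A label $a$ of a player is *selected* by $\varphi$ if $\varphi(\pi_B(a))$ is its party.

Each $\varphi$ yields one positive and one negative example. There are $\lceil r\log_2k\rceil$ *address variables*, which encode $B$. There is also one variable for each label $a$, with the values below. The cases are disjoint by Lemma 4.2(b).

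| label $a$ | positive example | negative example |
|---|---|---|
| in $U$ | $1$ | $0$ |
| of type 1 | $1$ if selected, else $0$ | $0$ |
| of type 2 | $1$ | $0$ if selected, else $1$ |
| any other | $0$ | $0$ |

For (b), this is the instance, and $m=2m_1m_2$. For (a), the elements are the $m=m_1m_2$ positive examples, and a label covers those in which it has value $1$. In both cases,
$$e^{t/(2k)}\le m\le e^{(1/\theta+10\epsilon')t/k}.$$
The lower bound shows that there are at most $m$ sets or variables. The upper bound gives
$$m\le2^{12c_1\nu/k},\qquad t\ge\theta(1-20\epsilon')k\ln m\ge(\theta-\epsilon)d\ln m.\tag{9}$$

*Systems with a solution.* Consider the $k$ variables of a solution. In any group, its players' labels have a common $\pi_B$-value.

- If this value has type 1, then the players contribute a single $1$ to each positive example and none to each negative example.
- If it has type 2, then they contribute $r-1$ ones to each positive example and $r-2$ to each negative example.
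- If it lies in $\Psi$, then they contribute no ones. By Lemma 4.2(a), another variable of the solution is $1$ on all positive examples.

Hence an example is negative exactly if the players contribute $0$ or $r-2$ ones and all other variables of the solution are $0$. The address variables identify the players, so at most $d$ variables explain the sample. For $\theta=1$, the $k$ labels cover all positive examples.

*Sparse systems.* Fix a set $L$ of at most $t$ labels. Let $\mathcal B$ consist of the tuples with distinct entries that satisfy
$$\sum_{u=2}^r|L_{B_u}|\le(1+4\epsilon')(r-1)t/k.$$
By Markov's inequality, $\mathcal B$ has density at least $2\epsilon'-r^2/k\ge\epsilon'$.

In a group, let $V$ be the set of values outside $\Psi$ taken by the players' labels in $L$. Call the group *suitable* if the event of Lemma 4.2(c) holds and each type occurs at most $\lceil|V|/\theta\rceil$ times in $V$. Given $B$, $\Psi$, and $U$, the condition on types has probability at least $1/(t+1)$. Conditioning on distinct entries only increases the probability in Lemma 4.2(c). So a group is suitable with probability at least
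$$\frac{\epsilon'}{2(t+1)}e^{-\epsilon't/k}.\tag{10}$$

In a suitable group, no value of $V$ is shared, so each is taken in $L$ by just one player. For a fixed type, a map $\varphi$ therefore selects no label of $L$ of that type with probability at least
$$\Big(1-\frac1{r-1}\Big)^{|V|/\theta+1}\ge\exp\Big(-\frac{|V|/\theta+1}{r-2}\Big)\ge e^{-1-(1+6\epsilon')t/(\theta k)}.\tag{11}$$

Multiplying (10) by $m_1$, or (11) by $m_2$, gives a quantity that grows exponentially in $\nu$. Thus, except with doubly exponentially small probability, some suitable group contains a map $\varphi$ selecting no type-1 label of $L$ and a map $\varphi'$ selecting no type-2 label of $L$.

The positive example of $\varphi$ and the negative example of $\varphi'$ coincide on $L$ and on the address variables. So these variables do not explain the sample. For $\theta=1$, the positive example is not covered by $L$. There are only $2^{\operatorname{poly}(\nu)}$ sets $L$ and systems. With probability $1-o(1)$, the conclusion therefore holds for all sets $L$ in all sparse systems. By (9), all instances made from sparse systems are then negative instances.

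*Running time.* Let $c=\zeta/(96c_1)$, and suppose that an $O(m^{cd})$-time algorithm exists. Run it on every instance, enforcing its time bound and taking the majority of $O(\nu)$ repetitions. Accept the formula if some instance is accepted. This decides satisfiability with error $o(1)$.

There are at most $2^{\zeta\nu/4}$ instances. By (9) and $d\le2k$, we have $m^{cd}\le2^{\zeta\nu/4}$. An instance is constructed in time $2^{O(c_1\nu/k)}$, which is also at most $2^{\zeta\nu/4}$ if $d_0$ is large. The total time is $2^{\zeta\nu/2}\operatorname{poly}(\nu)$, contradicting randomized ETH. □

### 5.2 Consequences for Coverage and for Decision Trees

**Corollary 5.1.** *Assume randomized ETH. For every $\epsilon\in(0,1/e)$, there is $c>0$ such that the following holds for all sufficiently large constants $k$. No randomized $O((n+m)^{ck})$-time algorithm, given $n$ sets on $m$ elements, finds $k$ sets that cover at least $1-1/e+\epsilon$ times as many elements as the best $k$ sets.*

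*Proof.* Suppose that $k$ sets cover everything. Apply the algorithm repeatedly to the uncovered elements, taking the best of $O(\log m)$ runs each time. With high probability, every round leaves at most a $1/e-\epsilon\le e^{-1-\epsilon}$ fraction of them. We obtain a cover of size at most $k+k\ln m/(1+\epsilon)$, which is at most $(1-\epsilon/3)k\ln m$ for large $m$. Now apply Theorem 5.1(a). □

The next proof uses the parity gadget of Alekhnovich et al. [2], in the manner of [24].

**Corollary 5.2.** *Assume randomized ETH. There is $c>0$ such that for all sufficiently large constants $s$, no $O(n^{c\log s})$-time algorithm PAC learns $n$-variable decision trees with $s$ leaves, under arbitrary distributions and to error $1/n$, with a decision tree of any size as its hypothesis.*

*Proof.* Take an instance of Theorem 5.1(a) with $\epsilon=1/2$ and $d=\lfloor\log_4s\rfloor$. We may assume that every element lies in some set. Put $t=\lfloor\frac d2\ln m\rfloor$.

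With probability $1/2$, draw the zero vector and label it $0$. Otherwise, draw the incidence vector of a uniform element and label it $1$. Replace each bit by a uniform pair of bits with that parity, and pad with zeros to $n=4m$ variables. If there is a cover of size $d$, then the label is a function of $2d$ variables, and so it has a tree with at most $s$ leaves.

Suppose instead that there is no cover of size $t$, and consider a tree with at most $2^t/4$ leaves. An example labeled $0$ reaches a given leaf whose path reads more than $t$ complete pairs with probability at most $2^{-t}$. So it reaches one of the other leaves with probability at least $3/4$. For each of these leaves, some element lies in none of the sets whose pairs are read completely. The encoding of this element reaches the leaf with the same probability as the encoding of the zero vector. The tree therefore has error at least $\frac34\cdot\frac1{2m}>1/n$.

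For small $c$, a learner within the stated time bound cannot output more than $2^t/4$ leaves. Running it and computing the error of its output leaf by leaf distinguishes the two cases. This contradicts Theorem 5.1(a). □

## 6 Concluding Remarks

### 6.1 The Dependence on $\epsilon$

The constant $c$ in Theorem 5.1 must tend to zero with $\epsilon$. Consider the variant of Greedy that selects the best $j<d$ sets in each round. It takes time $m^{j+O(1)}$, and each round covers at least a $j/d$ fraction of the remaining elements. Its cover has size at most
$$j+\frac{j\ln m}{-\ln(1-j/d)}\le j+\Big(1-\frac j{2d}\Big)d\ln m.$$
Taking $j=\lceil3\epsilon d\rceil$ for small $\epsilon$ shows that $c=O(\epsilon)$. The same calculation applies to feature selection. We do not know whether $c=\Omega(\epsilon)$ is attainable.

### 6.2 Open Problems

The count of patterns in Lemma 4.1 uses that the number of parties is very small compared with $\nu$. It remains open to obtain the same bound when the optimum is logarithmic or polynomial in the input size, as the full conjecture in [24] requires. The logarithmic case would extend Corollary 5.2 to trees of size $n$. It is also open whether the reductions of Sections 4 and 5 can be derandomized.

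Finally, our hard samples are far from uniformly distributed. They say nothing against the positive result of Arpe and Reischuk [5], and they leave open whether a worst-case hypothesis such as ETH implies a linear exponent for uniformly distributed examples.
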